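# Separation in Local Convergence Exponents Between Muon and SGD for Over-Parameterized Students

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note asks when Muon [Jordan et al., 2024] aligns features at a rate that no tuning of SGD can reproduce. The working draft *Separation in Feature Alignment Between Muon and SGD* [Anonymous] compares one-step drifts at a common learning rate, and suggests that Muon gains from larger batches and a smaller loss. That comparison changes when either learning rate is rescaled. We prove a gap in the convergence *exponent*, which appears when the student has more neurons than the teacher.

Scope and contributions (informal). We use the draft's width-$m$ student with fixed, equal output weights, Gaussian inputs in $\mathbb R^p$, and an activation such as tanh or erf. The teacher is noiseless, has $r$ neurons, and is matched exactly by copying those neurons. After $t$ steps with batch size $B$, the number of samples used is $n=Bt$. Constants depend on $m$, the activation and the teacher's Gram matrix, but not on $p$ or $B$.

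- **Warm-up: no gap when $m=r$.** Near the teacher, tuned SGD converges geometrically. For $B\le p/4$, Muon can improve this rate by at most a constant factor (Proposition 1).
- **Stable SGD when $m>r$.** Start near the teacher, with copies that do not all coincide. With steps at most a small multiple of $B/p$, the loss at any given large time is $\Omega((p/n)^2)$ with probability $0.9$ (Theorem 1).
- **No reweighting of the samples repairs this.** Give each per-sample gradient an arbitrary coefficient, even one chosen with knowledge of the teacher. Allow heavy-ball momentum $\beta$, with $B\le(1-\beta)p/4$. If two copies start apart, then almost every run that converges to the teacher has loss $\Omega((1-\beta)^2(p/n)^2)$ infinitely often. The draft's alignment angle is not $O(n^{-1-\epsilon})$ on these runs (Theorem 2).
- **Muon reaches twice these exponents.** Start near the teacher, and let $B$ lie between a constant and $p$. With a fixed decreasing schedule, Muon has loss $\widetilde O((p/n)^4)$ and angle $\widetilde O((p/n)^2)$ at all times, with high probability (Theorem 4). For $r=1$, this also holds from any sufficiently small initialization, after $O(p)$ single-sample Muon steps (Corollary 1).

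In this local regime, Muon therefore reaches a small loss $\epsilon$ from $\widetilde O(p\,\epsilon^{-1/4})$ samples, while stable SGD needs $\Omega(p\,\epsilon^{-1/2})$.

We compare the two update rules below. Here $G_t$ is the mini-batch gradient of the squared loss.

**Algorithm 1** Simplified Muon

Require: $W_0$, schedule $\{\eta_t\}$, batch size $B$. For $t=0,1,\dots$:

1. Draw a fresh batch and compute the compact SVD $G_t=\mathcal U_t\Sigma_t\mathcal V_t^\top$.
2. Set $Q_t=\mathcal U_t\mathcal V_t^\top$, with $Q_t=0$ if $G_t=0$.
3. Set $W_{t+1}=W_t-\eta_tQ_t$.

**Algorithm 2** Reweighted SGD

Require: $W_{-1}=W_0$, momentum $\beta\in[0,1)$, batch size $B$. For $t=0,1,\dots$:

1. Draw a fresh batch $x_{1,t},\dots,x_{B,t}$.
2. Choose real numbers $\lambda_{b,t}$, using any information except future batches.
3. Set $W_{t+1}=W_t+\beta(W_t-W_{t-1})-\sum_b\lambda_{b,t}\nabla_Wf_{W_t}(x_{b,t})$.

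Algorithm 2 contains SGD with any loss and any step-size rule, normalized SGD, per-sample clipping, and minimum-norm or damped Gauss–Newton steps on the batch. It also contains Muon with $B=1$. The gain that we prove thus requires Muon to mix different samples.

The intuition is as follows. Copies of one teacher neuron have almost the same gradient. An SGD step changes their spread $\sigma$ only about $\sigma$ times as much as it changes their mean, and moving the mean raises the loss. The polar factor removes this factor $\sigma$. Theorem 3 makes this precise: Muon descends a potential that is cubic in $\sigma$, although the loss is quartic.

The slowdown of SGD in this model was found by Richert et al. [2021], who obtained the $n^{-2}$ law from numerics and an expansion of the order-parameter equations. Xu and Du [2023] proved a related slowdown for ReLU. Our split into stiff and flat directions is in the spirit of these works and of Davis et al. [2024], whose long steps give nearly linear convergence with exact gradients. The closest result for Muon is that of Ma et al. [2026]. They prove linear convergence with exact gradients in over-parameterized matrix factorization, where the dynamics reduce to scalar recursions. The idea that stochastic Muon acts as a square-root preconditioner appears in Paquette et al. [2026] and Chen et al. [2026], for models linear in the weights. Other separations concern anisotropic phase retrieval [Braun et al., 2026], associative memory [Kim et al., 2026] and worst-case complexity [Tao et al., 2026]. We know of no earlier result that separates mini-batch Muon from every reweighting of SGD in a nonlinear network.

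The results have limits. The width is fixed, whereas the draft takes $m\asymp p$. The polar factor is exact. Theorem 2 does not exclude a small loss at selected times, and it does not cover Adam. We do not claim that the exponent $4$ is optimal.

## 2 Problem Setting: Over-parameterized Teacher–Student

**Student network.** For $W\in\mathbb R^{m\times p}$ with rows $w_j^\top$, let
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m\phi(w_j^\top x).$$

**Assumption 1** (Activation)**.** *The function $\phi$ is real-analytic, and $\phi',\phi'',\phi'''$ are bounded. Moreover $\phi'>0$, $|\phi''(z)|\le C(1+|z|)\phi'(z)$, and $|z|\phi'(z)+z^2|\phi''(z)|\to0$ as $z\to-\infty$.*

Examples are tanh, erf, arctan, the logistic function and softplus. Integrating the bound on $(\log\phi')'$ gives
$$|\phi'(z)-\phi'(z')|\le C(1+|z|+|z'|)\,|z-z'|\max\{\phi'(z),\phi'(z')\}.\tag{1}$$

**Assumption 2** (Realizable multi-index teacher)**.** *The vectors $u_1,\dots,u_r$ are linearly independent, and $I_1,\dots,I_r$ partition $\{1,\dots,m\}$ into nonempty clusters. The labels are $y=f_{W_\star}(x)$, where $W_\star$ has rows $w_j^\star=u_i$ for $j\in I_i$.*

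**Assumption 3** (Fresh Gaussian mini-batches)**.** *We have $p\ge\max\{32,4m\}$ and $1\le B\le p$. The batch $X_t=[x_{1,t},\dots,x_{B,t}]$ has i.i.d. $\mathcal N(0,I_p)$ columns and is independent of the past $\mathcal F_t$.*

These assumptions hold throughout, and $W_0$ is deterministic.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\xi\|_k=(\mathbb E|\xi|^k)^{1/k}$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Inner products are Frobenius for matrices and $L^2$ for functions of $x$. We put $\hat v=v/|v|$, with $\hat 0=0$. Positive constants, including those hidden in $\asymp$, depend only on $\phi$, $m$ and the Gram matrix of the $u_i$. We often use $\|Hx\|_k\le C_k|H|$. Set
$$\tau=\sqrt{B/p},\qquad e(x)=f_W(x)-y,\qquad R=\|e\|_2,\qquad \mathcal L=R^2/2.$$
The batch gradient is
$$G=\frac1B\sum_b\chi_bx_b^\top,\qquad \chi_b=\frac{e(x_b)}{\sqrt m}\,\phi'(Wx_b)\in\mathbb R^m.$$

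**Cluster means and spread.** Let $P$ be the orthogonal projector onto the vectors in $\mathbb R^m$ that are constant on each cluster, and let $P^\perp=I-P$. Define
$$A=P(W-W_\star),\quad D=P^\perp W,\quad \sigma=|D|,\quad \rho=|W-W_\star|,\quad \kappa=|P\nabla\mathcal L|.$$
Thus $W=W_\star+A+D$. The rows of $A$ and $D$ are $a_j^\top$ and $d_j^\top$.

**Alignment angle.** As in the draft, $\theta$ is the angle between the mean row $\bar w$ and the teacher subspace. Let $P_\star^\perp$ project onto the orthogonal complement of that subspace. The mean row of $W_\star$ is nonzero, so for small $\rho$,
$$\theta\asymp|P_\star^\perp\bar w|\le|A|.\tag{2}$$

## 3 Feature learning near the teacher

### 3.1 Loss geometry

The leading terms of the residual are
$$(JA)(x)=\frac1{\sqrt m}\sum_j\phi'(w_j^{\star\top}x)\,a_j^\top x,\qquad q_D(x)=\frac1{2\sqrt m}\sum_j\phi''(w_j^{\star\top}x)(d_j^\top x)^2.$$

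**Lemma 1** (No cancellation)**.** *For all $A=PA$ and $D=P^\perp D$, we have $\|JA+q_D\|_2\ge c(|A|+|D|^2)$.*

*Proof.* By the scaling $(A,D)\mapsto(s^2A,sD)$, assume $|A|+|D|^2=1$. The $u_i$ and the rows of $A$ and $D$ span at most $r+m$ dimensions. After a rotation we may therefore work in $\mathbb R^{r+m}$, with the $u_i$ fixed. By compactness, it suffices to show that $JA+q_D\equiv0$ forces $A=D=0$.

Group the terms by cluster, so that $JA+q_D=\sum_iF_i$ with
$$F_i(x)=\phi'(u_i^\top x)\,\alpha_i^\top x+\phi''(u_i^\top x)\,x^\top S_ix.$$
Here $\alpha_i=m^{-1/2}\sum_{j\in I_i}a_j$ and $S_i=(2\sqrt m)^{-1}\sum_{j\in I_i}d_jd_j^\top\succeq0$.

The function $F_i$ is polynomial in the variables orthogonal to $u_i$. Its Fourier transform, as a tempered distribution, is therefore supported on the line $\mathbb Ru_i$. These lines meet only at $0$. If $\sum_iF_i\equiv0$, each transform is supported at $0$, so each $F_i$ is a polynomial. Assumption 1 gives $F_i(x-su_i)\to0$ as $s\to\infty$ for every $x$. Hence $F_i\equiv0$.

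Choose $x_0$ with $\phi''(u_i^\top x_0)\ne0$, and let $v\perp u_i$. The $s^2$ coefficient of $F_i(x_0+sv)$ gives $S_iv=0$. The $s$ coefficient then gives $\alpha_i^\top v=0$. Thus $F_i=\alpha z\phi'(z)+\alpha'z^2\phi''(z)$ with $z=u_i^\top x$. Since $\phi'(0)>0$, we get $\alpha=0$ and then $\alpha'=0$. So $\alpha_i=0$ and $S_i=0$. □

Let $\mathcal R$ be the orthogonal projector in $L^2$ onto the complement of $\{JA:A=PA\}$. Define the *reduced loss*
$$\ell(D)=\tfrac12\|\mathcal Rq_D\|_2^2.$$
It is a quartic form in $D=P^\perp D$. Lemma 1 and Euler's identity $\langle\nabla\ell,D\rangle=4\ell$ give
$$\ell\asymp\sigma^4,\qquad|\nabla\ell|\asymp\sigma^3,\qquad\|\nabla^2\ell\|_{\rm op}\le C\sigma^2.\tag{3}$$

**Lemma 2** (Local geometry)**.** *There is $\rho_1>0$ such that, for $\rho\le\rho_1$:*

1. *$R\asymp|A|+\sigma^2$ and $\|e\|_8\le CR$;*
2. *$|\nabla\mathcal L|\le CR$, $|P^\perp\nabla\mathcal L|\le C\sigma R$, and $R\le C(\kappa+\sigma^2)$;*
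3. *$|P^\perp\nabla\mathcal L-\nabla\ell(D)|\le C\sigma(\kappa+\rho R)$;*
4. *$\langle\nabla\mathcal L,2A+D\rangle\ge R^2$.*

*Proof.* Expand each neuron to second order around $w_j^\star$. The $d_j$ sum to zero on each cluster, so the terms linear in $D$ cancel. This leaves
$$\|e-JA-q_D\|_8\le C(|A|^2+\sigma^3)\le C\rho(|A|+\sigma^2).\tag{4}$$
Together with Lemma 1, this proves item 1.

We have $\langle\nabla\mathcal L,H\rangle=\langle e,\partial_He\rangle$, where $\partial_He=m^{-1/2}\sum_j\phi'(w_j^\top x)h_j^\top x$. Moreover,
$$\|\partial_He-JH\|_2\le C\rho|H|\ \text{ if }H=PH,\qquad\|\partial_He-\partial_Hq_D\|_2\le C\rho\sigma|H|\ \text{ if }H=P^\perp H.\tag{5}$$
For the second bound, subtract the vanishing sum $m^{-1/2}\sum_j\phi'((w_j-d_j)^\top x)h_j^\top x$ and expand. Since $\|\partial_Hq_D\|_2\le C\sigma|H|$, the first two bounds of item 2 follow.

Lemma 1 gives $\|JH\|_2\ge c|H|$ for $H=PH$. Hence (5) implies $\|(I-\mathcal R)e\|_2\le C(\kappa+\rho R)$. Combining this with (4),
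$$\|e-\mathcal Rq_D\|_2\le C(\kappa+\rho R).$$
For small $\rho$ this gives $R\le C(\kappa+\sigma^2)$. It also gives item 3, by (5) and $\langle\nabla\ell,H\rangle=\langle\mathcal Rq_D,\partial_Hq_D\rangle$.

Finally $\partial_Dq_D=2q_D$, so (4) and (5) give $\langle\nabla\mathcal L,2A+D\rangle=2R^2+O(\rho R^2)$. □

### 3.2 Mini-batch estimates

Let $\Pi_X$ project onto the span of the batch.

**Lemma 3** (Batch-span overlap)**.**

1. *For a fixed nonzero matrix $H$ with $p$ columns,*
$$\mathbb E\exp\Big(\frac{|H\Pi_X|^2}{4\tau^2|H|^2}\Big)\le\sqrt2.$$
2. *Let $B\le p/4$. Let $\zeta_t\in\mathbb R^p$ be adapted, with $\zeta_0\ne0$ and $\zeta_{t+1}-\zeta_t\in\operatorname{span}X_t$. Almost surely, $\zeta_t\neq0$ for all $t$ and $\liminf t^{-1}\log|\zeta_t|\ge-B/p$.*

*Proof.* For a unit vector $v$, the variable $Y=|\Pi_Xv|^2$ has law $\mathrm{Beta}(B/2,(p-B)/2)$, with $Y=1$ if $B=p$. Thus
$$\mathbb EY^k=\prod_{i=0}^{k-1}\frac{B+2i}{p+2i}\le\tau^{2k}(2k-1)!!.$$
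Comparison with Gaussian moments gives $\mathbb Ee^{Y/4\tau^2}\le\sqrt2$. Item 1 follows by Jensen's inequality over the rows of $H$.

For item 2, we have $|\zeta_{t+1}|^2\ge(1-Y_t)|\zeta_t|^2$, where $Y_t=|\Pi_{X_t}\hat\zeta_t|^2$. Inductively, the $Y_t$ are i.i.d. copies of $Y$, and $Y<1$ almost surely. Also
$$\mathbb E[-\log(1-Y)]\le\mathbb E\frac Y{1-Y}=\frac B{p-B-2}\le\frac{2B}p.$$
The strong law of large numbers finishes the proof. □

Let $\Pi$ project onto the span of the rows of $W$ and $W_\star$. Its rank is at most $2m$. Each $\chi_b$ depends only on $\Pi x_b$, so $\nabla\mathcal L=\nabla\mathcal L\,\Pi$. The polar factor satisfies $Q=Q\Pi_X$ and $\|Q\|_{\rm op}\le1$. Hence
$$|Q\Pi|\le|\Pi_X\Pi|,\qquad\|\Pi_X\Pi\|_8\le C\tau,\qquad|\langle H,Q\rangle|\le\sqrt m\,|H\Pi_X|.\tag{6}$$

**Lemma 4** (Batch gradient)**.** *After decreasing $\rho_1$, the following hold for $0<\rho\le\rho_1$:*

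1. *$\|G\Pi-\nabla\mathcal L\|_4\le CR/\sqrt B$ and $\|G\|_4\le CR/\tau$;*
2. *$\|P^\perp(G\Pi-\nabla\mathcal L)\|_4\le C\sigma R/\sqrt B$ and $\|P^\perp G\|_4\le C\sigma R/\tau$;*
3. *with probability at least $1-C/B$, the $r$-th singular value of $PG$ is at least $cR/\tau$.*

*Proof.* We have $|\chi_b|\le C|e(x_b)|$. Since $\phi'((W-D)x)$ is constant on clusters, we also have $|P^\perp\chi_b|\le C|e(x_b)||Dx_b|$.

In a basis of $\operatorname{im}\Pi$, the matrix $G\Pi$ has at most $2m^2$ entries, each an i.i.d. average. Expanding their fourth moments gives the first bounds in items 1 and 2. Given the vectors $\Pi x_b$, the matrix $G(I-\Pi)$ is centered Gaussian. Its mean squared norm is at most $pB^{-2}\sum_b|\chi_b|^2$, so $\|G(I-\Pi)\|_4\le C\|\chi_1\|_4/\tau$. The same holds with $P^\perp$ inserted. Since $\tau\le1$, the remaining bounds follow.

For item 3, we first show that
$$\mathbb E[P\chi_1\chi_1^\top P]\succeq cR^2P.\tag{7}$$
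By Lemma 2 and the Paley–Zygmund inequality, $\mathbb P(|e|\ge R/2)\ge c_1$. For a unit vector $v=Pv$, the function $v^\top\phi'(W_\star x)$ is analytic. It is not identically zero, because the $u_i$ are linearly independent and $\phi'$ is not constant. Hence $\mathbb P(|v^\top\phi'(W_\star x)|\le\epsilon)$ decreases to $0$ with $\epsilon$.

This probability is upper semicontinuous in $v$, so the convergence is uniform by Dini's theorem. Fix $\epsilon$ making it at most $c_1/4$. For small $\rho_1$, Markov's inequality gives $\mathbb P(|\phi'(Wx)-\phi'(W_\star x)|>\epsilon/2)\le c_1/4$. Therefore $|e\,v^\top\phi'(Wx)|\ge\epsilon R/4$ with probability at least $c_1/2$. This proves (7).

By (7) and Chebyshev's inequality, $\widehat\Sigma=B^{-1}\sum_bP\chi_b\chi_b^\top P\succeq cR^2P$ except with probability $C/B$. Given the vectors $\Pi x_b$, the matrix $PG(I-\Pi)$ has at least $p/2$ independent $\mathcal N(0,\widehat\Sigma/B)$ columns in a basis of $\ker\Pi$. Chebyshev's inequality then gives $PGG^\top P\succeq\frac p{4B}\widehat\Sigma$, except with probability $C/p\le C/B$. □

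## 4 SGD

We call the iteration $W_{t+1}=W_t-\gamma_tG_t$ *stable SGD* if the $\gamma_t$ are deterministic and $0\le\gamma_t\le\gamma_\star\tau^2$. Here $\gamma_\star$ is a sufficiently small constant.

**Lemma 5** (Stability)**.** *Let $V=|A|^2+\sigma^2/2$ and $0<\varrho\le\rho_1$. Let $N$ be the first time that $\rho_t>\varrho$. For $t<N$, stable SGD satisfies $\mathbb E_tV_{t+1}\le V_t-\gamma_tR_t^2/2$. Consequently,*
$$\mathbb P(N<\infty)\le2V_0/\varrho^2,\qquad\mathbb E\sum_{t<N}\gamma_tR_t^2\le2V_0.$$

*Proof.* We have $V_{t+1}\le V_t-\gamma_t\langle G_t,2A_t+D_t\rangle+\gamma_t^2|G_t|^2$. Apply Lemma 2(4) and Lemma 4(1). The two consequences follow by optional stopping, since $V\ge\rho^2/2$. □

**Proposition 1** (No gap without over-parameterization)**.** *Let $m=r$ and $B\le p/4$, and let $|W_0-W_\star|$ be positive and at most a small constant. With probability at least $0.9$, SGD with $\gamma_t=\gamma_\star\tau^2$ satisfies*
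$$\limsup t^{-1}\log|W_t-W_\star|\le-cB/p.$$
*Muon with any schedule satisfies $\liminf t^{-1}\log|W_t-W_\star|\ge-B/p$ almost surely.*

*Proof.* Here $D=0$, so $V\asymp R^2$. By Lemma 5, $(1-c\tau^2)^{-t}V_t\mathbf 1_{t<N}$ is a nonnegative supermartingale, and so it is almost surely bounded. This proves the first claim. For the second, apply Lemma 3(2) to a row of $W_t-W_\star$ that is initially nonzero. □

**Theorem 1** (Stable SGD is slow at every time)**.** *Let $m>r$ and $\sigma_0>0$, and let $|W_0-W_\star|$ be at most a small constant. For each $t$, with probability at least $0.9$, stable SGD satisfies*
$$|W_t-W_\star|^2\ge\frac c{\sigma_0^{-2}+Bt/p},\qquad\mathcal L_t\ge\frac c{(\sigma_0^{-2}+Bt/p)^2}.$$

*Proof.* **Step 1 (The spread changes slowly).** Put $h_t=\gamma_t|\langle D_t,G_t\rangle|/\sigma_t^2$, so that $\sigma_{t+1}\ge(1-h_t)\sigma_t$. Since $D=P^\perp D\Pi$, Lemmas 2(2) and 4(2) give $\mathbb E_th_t^2\le C\gamma_t^2R_t^2$.

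Let $\mathcal G_t$ be the event that $t<N$ and $h_s\le1/2$ for all $s<t$. Lemma 5 and Markov's inequality give $\mathbb P(\mathcal G_t^c)\le CV_0/\varrho^2$. On $\mathcal G_{t+1}$ we have
$$\sigma_{t+1}^{-k}\le(1+Ch_t)\sigma_t^{-k}\qquad(k=2,4).\tag{8}$$

**Step 2 (The means follow the spread).** Lemma 2 gives $\langle\nabla\mathcal L,2A\rangle\ge R^2-C\sigma^2R\ge R^2/2-C\sigma^4$. Hence, on $\mathcal G_t$,
$$\mathbb E_t|A_{t+1}|^2\le|A_t|^2-\gamma_tR_t^2/4+C\gamma_t\sigma_t^4.$$
Also $\mathbb E_t|A_{t+1}|^4\le CR_t^4$, so $\mathbb E_t[|A_{t+1}|^2h_t]\le C\gamma_tR_t^3$. Fix $\varrho$ small enough that the negative term absorbs this one. By (8), the numbers $\Psi_t=\mathbb E[|A_t|^2\sigma_t^{-4};\mathcal G_t]$ satisfy
$$\Psi_{t+1}\le(1-c\gamma_t)\Psi_t+C\gamma_t,\qquad\text{so}\qquad\Psi_t\le\Psi_0\prod_{s<t}(1-c\gamma_s)+C.$$

**Step 3 (Final rate).** By (8) and $R\le C(|A|+\sigma^2)$,
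$$\mathbb E[\sigma_t^{-2};\mathcal G_t]\le\sigma_0^{-2}+C\sum_{s<t}\gamma_s\big(1+\sqrt{\Psi_s}\big)\le\sigma_0^{-2}+C\sqrt{\Psi_0}+C\tau^2t.$$
The right side is at most $C(\sigma_0^{-2}+\tau^2t)$. Apply Markov's inequality, and use $\mathcal L_t\ge c\sigma_t^4$ on $\mathcal G_t$. □

The next theorem needs neither small steps nor a start near the teacher.

**Theorem 2** (Lower bound for every reweighting)**.** *Let $m>r$ and $B\le(1-\beta)p/4$. Suppose that two rows $j,k$ of $W_0$ belong to the same cluster and are distinct. For every instance of Algorithm 2, almost surely on the event $\{W_t\to W_\star\}$,*
$$\limsup_{t\to\infty}\Big(\frac{Bt}p\Big)^2\mathcal L_t\ge c(1-\beta)^2,\qquad\limsup_{t\to\infty}t^{1+\epsilon}\theta_t=\infty\quad\text{for all }\epsilon>0.$$

*Proof.* We show that the two rows can merge only if the mean row travels a long way.

**Step 1 (Removing momentum).** Put $Z_t=(W_t-\beta W_{t-1})/(1-\beta)$. After rescaling the coefficients,
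$$Z_{t+1}=Z_t-\sum_b\lambda_{b,t}\,\phi'(W_tx_{b,t})\,x_{b,t}^\top.$$
Let $\zeta_t$ and $\Delta_t$ be row $j$ minus row $k$ of $Z_t$ and $W_t$, respectively. Then $\Delta_t=\beta\Delta_{t-1}+(1-\beta)\zeta_t$. By Lemma 3(2), $\zeta_t\ne0$ for all $t$, and $\liminf t^{-1}\log|\zeta_t|\ge-(1-\beta)/4$.

It follows that
$$|\Delta_t|\le2|\zeta_t|\tag{9}$$
for infinitely many $t$. Otherwise we would eventually have $|\Delta_t|\le\beta'|\Delta_{t-1}|$, where $\beta'=2\beta/(1+\beta)\le1-(1-\beta)/2$. Then $|\zeta_t|<|\Delta_t|/2$ would decay too fast.

**Step 2 (Merging forces the mean to move).** Let $v_t$ be $P_\star^\perp$ applied to the mean row of $Z_t$, and let $\nu_t=v_t-v_{t+1}$. Then
$$\nu_t=P_\star^\perp X_t\alpha,\qquad\alpha_b=\frac{\lambda_{b,t}}m\sum_{i=1}^m\phi'(w_{i,t}^\top x_{b,t}).$$
Because $\phi'>0$, inequality (1) gives
$$|\lambda_{b,t}|\,\big|\phi'(w_{j,t}^\top x_{b,t})-\phi'(w_{k,t}^\top x_{b,t})\big|\le C|\alpha_b|(1+|W_tx_{b,t}|)\,|\Delta_t^\top x_{b,t}|.$$
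Use $|\zeta_{t+1}|\ge\hat\zeta_t^\top\zeta_{t+1}$, Cauchy–Schwarz, and $|\alpha|\le|\nu_t|/s_{\min}(P_\star^\perp X_t)$. We obtain
$$|\zeta_{t+1}|\ge|\zeta_t|-|\Delta_t|\,|\nu_t|\,\xi_t,\tag{10}$$
where
$$\xi_t=\frac{C\Big(\sum_b(1+|W_tx_{b,t}|)^2(\hat\Delta_t^\top x_{b,t})^2(\hat\zeta_t^\top x_{b,t})^2\Big)^{1/2}}{s_{\min}(P_\star^\perp X_t)}.$$
The variable $\xi_t$ does not involve the coefficients $\lambda_{b,t}$. We reset it to $0$ when $|W_t-W_\star|>1$. On a convergent run, (10) still holds at all large times.

For a standard Gaussian $B\times(B+q)$ matrix with $q\ge4$, Proposition 10.4 of Halko et al. [2011] gives
$$\mathbb P\Big(s_{\min}^{-1}\ge\frac{\mathrm e\sqrt{B+q}}{q+1}\,z\Big)\le z^{-q}\qquad(z\ge1).$$
Here $q=p-r-B\ge p/2\ge16$, so $\|s_{\min}^{-1}\|_8\le C/\sqrt p$. The numerator of $\xi_t$ has conditional $L^8$ norm at most $C\sqrt B$. Hence $\mathbb E_t\xi_t^4\le C\tau^4$.

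Let $Y_t$ be the squared length of the projection of $\hat v_t$ onto $\operatorname{span}(P_\star^\perp X_t)$. Then $Y_t\le1$ and $\mathbb E_tY_t\le B/(p-r)\le2\tau^2$. By the convergence of $L^2$-bounded martingales, almost surely
$$\sum_{t=1}^T\frac{\xi_t^2+Y_t}t\le C\tau^2\log T+O(1).\tag{11}$$
The moment bound also gives $\xi_t/t\to0$ and $\sum_tt^{-1-\epsilon}\xi_t<\infty$ for all $\epsilon>0$, almost surely. From now on, fix a convergent run with all these properties.

**Step 3 (The angle).** Suppose that $|v_t|\le a/t$ for all large $t$, for some $a>0$. Then $|\nu_t|\xi_t\to0$. Choose a large time $t_1$ at which (9) holds and after which $2|\nu_t|\xi_t\le\min\{1-\beta',1/2\}$.

If (9) holds at a time $t\ge t_1$, then (10) gives $|\zeta_{t+1}|\ge(1-2|\nu_t|\xi_t)|\zeta_t|\ge\beta'|\zeta_t|$. Therefore
$$|\Delta_{t+1}|\le2\beta|\zeta_t|+(1-\beta)|\zeta_{t+1}|\le2|\zeta_{t+1}|.$$
So (9) persists, and
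$$\log|\zeta_T|\ge\log|\zeta_{t_1}|-4\sum_{t=t_1}^{T-1}|\nu_t|\xi_t.\tag{12}$$
If $\theta_t=O(t^{-1-\epsilon})$, then $|v_t|=O(t^{-1-\epsilon})$ by (2), and the sum in (12) converges. This contradicts $\zeta_T\to0$ and proves the second claim.

**Step 4 (The loss).** Suppose that $R_t\le a_0/t$ for all large $t$. By (2) and Lemma 2(1), Step 3 applies with $a=Ca_0/(1-\beta)$. Since $\nu_t\in\operatorname{span}(P_\star^\perp X_t)$,
$$|v_{t+1}|^2\ge|v_t|^2-2\sqrt{Y_t}\,|v_t||\nu_t|+|\nu_t|^2\ge|v_t|^2+\tfrac12|\nu_t|^2-2Y_t|v_t|^2.$$
Multiply by $t$ and sum. Summation by parts bounds $\sum_{t=t_1}^{T-1}t(|v_{t+1}|^2-|v_t|^2)$ by $T|v_T|^2$, which tends to $0$. Hence (11) gives
$$\sum_{t=t_1}^{T-1}t|\nu_t|^2\le Ca^2\tau^2\log T+O(1).$$
By Cauchy–Schwarz and (11), the sum in (12) is at most $(Ca\tau^2+o(1))\log T$.

On the other hand, $\sigma_t^2\le CR_t$ gives $|\zeta_T|=O(T^{-1/2})$. Comparing with (12) yields $a\tau^2\ge c$, that is, $a_0\ge c(1-\beta)p/B$. This proves the first claim. □

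## 5 MUON

The singular values of $G$ can be arbitrarily small, so we avoid perturbation bounds for the polar factor. We use the following inequality instead. Its denominator involves only the relevant block of $G$.

**Lemma 6** (Blockwise polar inequality)**.** *Let $Q$ be the polar factor of $G$. Let $S$ be a matrix and $P'$ an orthogonal projector such that $P'GS=GS$. Then, with $0/0=0$,*
$$\langle GS,QS\rangle\ge\frac{|GS|^2}{|P'G|}.$$
*For random matrices, it follows that $\mathbb E\langle GS,QS\rangle\ge(\mathbb E|GS|)^2/\mathbb E|P'G|$.*

*Proof.* Let $s_i$ and $v_i$ be the nonzero singular values and the right singular vectors of $G$. Put $M_k=\sum_is_i^k|S^\top v_i|^2$. Then $M_1=\langle GS,QS\rangle$ and $M_2=|GS|^2$. Moreover,
$$M_4=|G^\top GS|^2=|(P'G)^\top GS|^2\le|P'G|^2M_2.$$
Hölder's inequality gives $M_2^3\le M_1^2M_4$, which proves the first claim. The second follows by Cauchy–Schwarz. □

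**Theorem 3** (Muon descends a cubic potential)**.** *There are constants $\Lambda$, $B_0$ and $0<\rho_\star\le\rho_1/2$ with the following property. Define*
$$\Phi(W)=\Lambda\mathcal L(W)+\ell(D)^{3/4}.$$
*If $B_0\le B\le p$ and $|W-W_\star|\le\rho_\star$, then*
$$\mathbb E\langle\nabla\Phi,Q\rangle\ge c\tau R,\qquad\mathbb E\langle\nabla\mathcal L,Q\rangle\ge\tau(cR-C\sigma^2).\tag{13}$$

*Proof.* The case $W=W_\star$ is trivial. Otherwise, put $\varepsilon=\rho+B^{-1/8}$ and $\mathcal E=\kappa+\varepsilon R$.

**Step 1 (Drift of the loss).** Since $\nabla\mathcal L=\nabla\mathcal L\,\Pi$,
$$\langle\nabla\mathcal L,Q\rangle=\langle G\Pi,Q\Pi\rangle+\langle\nabla\mathcal L-G\Pi,Q\Pi\rangle.$$
Apply Lemma 6 with $S=\Pi$ and $P'=I$, noting that $\mathbb E|G\Pi|\ge\kappa$. Lemma 4(1) and (6) give
$$\mathbb E\langle\nabla\mathcal L,Q\rangle\ge\tau\big(c_2\kappa^2/R-C\varepsilon R\big).\tag{14}$$

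**Step 2 (The large block is mostly noise).** Let $\Pi_1$ project onto the row space of $PG$, and put $\omega=|\Pi_1\Pi|$. This row space lies in the batch span, so $\omega\le|\Pi_X\Pi|$ always.

We have $\Pi_1=(PG)^+PG$. On the event of Lemma 4(3), this gives $\omega\le C\tau|PG\Pi|/R$. On the complement, we use Hölder's inequality and (6). Together,
$$\|\omega\|_4\le\frac{C\tau}R\Big(\kappa+\frac R{\sqrt B}\Big)+C\tau B^{-1/8}\le\frac{C\tau\mathcal E}R.\tag{15}$$

**Step 3 (Drift of the reduced loss).** Suppose $\sigma>0$. Put $S=(I-\Pi_1)\Pi$ and $\Gamma=P^\perp\nabla\mathcal L$. Then $PGS=0$, so
$$GS=P^\perp G\Pi-P^\perp G\,\Pi_1\Pi.$$
Lemma 4(2), inequality (15) and Lemma 2(3) give
$$\|GS-\Gamma\|_2\le C\sigma\mathcal E,\qquad|\Gamma-\nabla\ell|\le C\sigma\mathcal E.\tag{16}$$
Since $c\sigma^3\le|\nabla\ell|\le C\sigma R$, it follows that $(\mathbb E|GS|)^2\ge c\sigma^6-C\sigma^2R\,\mathcal E$.

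Now apply Lemma 6 with $P'=P^\perp$. The denominator is at most $C\sigma R/\tau$, and this is where Muon gains the factor $1/\sigma$. We get
$$\mathbb E\langle GS,QS\rangle\ge\tau\sigma\big(c\sigma^4/R-C\mathcal E\big).$$
Using $\Gamma=\Gamma\Pi$, write
$$\langle\nabla\ell,Q\rangle=\langle GS,QS\rangle+\langle\Gamma-GS,QS\rangle+\langle\Gamma,Q\Pi_1\Pi\rangle+\langle\nabla\ell-\Gamma,Q\rangle.$$
Each of the last three terms has expected absolute value at most $C\tau\sigma\mathcal E$:

- For the first, use (16), (6) and $|QS|\le|Q\Pi|+\omega\le2|\Pi_X\Pi|$.
- For the second, use (15) and $|\Gamma|\le C\sigma R$.
- For the third, use (16), (6) and Lemma 3(1).

Hence $\mathbb E\langle\nabla\ell,Q\rangle\ge\tau\sigma(c\sigma^4/R-C\mathcal E)$.

**Step 4 (Combining the two drifts).** Multiply the last inequality by $\frac34\ell^{-1/4}\asymp1/\sigma$. Lemma 2(2) gives $\sigma^4\ge cR^2-C\kappa R$. Therefore
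$$\mathbb E\langle\nabla(\ell^{3/4}),Q\rangle\ge\tau(c_3R-C_3\kappa-C\varepsilon R).\tag{17}$$
After increasing $C_3$, this also holds when $\sigma=0$, because then the left side is zero and $R\le C\kappa$.

Take $\Lambda=C_3^2/(2c_2c_3)$, so that $C_3\kappa\le c_3R/2+\Lambda c_2\kappa^2/R$. Adding $\Lambda$ times (14) to (17) gives
$$\mathbb E\langle\nabla\Phi,Q\rangle\ge\tau R\,(c_3/2-C\varepsilon).$$
Lemma 2(2) also gives $\kappa^2/R\ge cR-C\sigma^2$, which we insert in (14). Both claims follow once $\rho_\star$ is small and $B_0$ is large. □

To turn this drift into a bound at all times, we use an exponential supermartingale in the manner of Hajek [1982].

**Lemma 7** (Barrier)**.** *Let $Y_t\ge0$ be adapted with $Y_0\le1/2$, and let $N$ be a stopping time. Let $\bar\alpha_t>0$ be deterministic and nonincreasing. Suppose that the following hold on $\{t<N\}$.*

1. *If $Y_t\le1/2$, then $Y_{t+1}\le3/4$.*
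2. *If $1/2<Y_t\le1$, then $Y_{t+1}-Y_t\le\alpha_t\xi_t$. Here $\alpha_t\in[0,\bar\alpha_t]$ is $\mathcal F_t$-measurable, $\mathbb E_t\xi_t\le-c_0$, and $\mathbb E_te^{c_0|\xi_t|}\le2$.*

*Then, for some $c>0$ depending only on $c_0>0$,*
$$\mathbb P(Y_t>1\text{ for some finite }t\le N)\le\sum_{t\ge0}e^{-c/\bar\alpha_t}.$$

*Proof.* We have $e^{z\xi}\le1+z\xi+z^2\xi^2e^{z|\xi|}$ for $z\ge0$. So there is $z_0>0$, depending only on $c_0$, such that $\mathbb E_te^{z\xi_t}\le1$ for $0\le z\le z_0$.

Suppose that $Y$ first exceeds $1$ no later than $N$. Let $t_0$ be the time just after its last earlier visit to $[0,1/2]$. Then $1/2<Y_{t_0}\le3/4$.

For each fixed $t_0$, stop the process $\exp(z_0Y_t/\bar\alpha_{t_0})$, $t\ge t_0$, at time $N$ or when $Y_t$ leaves $(1/2,1]$. The stopped process is a supermartingale. An excursion from this $t_0$ therefore exceeds $1$ with probability at most $\exp(-z_0/(4\bar\alpha_{t_0}))$. Sum over $t_0$. □

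**Theorem 4** (Rate of Muon)**.** *There are constants $a,s_\star,C$ with the following property. Let $B_0\le B\le p$, $s_0\ge s_\star$ and $|W_0-W_\star|\le s_0^{-2}$. Run Algorithm 1 with*
$$\eta_t=\frac{a\sqrt{B/p}}{s_t^2},\qquad s_t=s_0+\frac{Bt}p.$$
*With probability at least $1-s_0^{-p/B}$, for all $t\ge0$,*
$$|W_t-W_\star|\le\frac C{s_t},\qquad\theta_t\le\frac{C\log s_t}{s_t^2},\qquad\mathcal L_t\le\frac{C\log^2s_t}{s_t^4}.$$

*Proof.* Take $a=K^{3/2}$. We choose the large constants $K$, $K'$ and $s_\star$ in this order. In Steps 1–3, $c$ and $C$ do not depend on them.

**Step 1 (One-step expansion).** By (3), $\ell^{3/4}$ is $C^2$, with gradient $O(\sigma^2)$ and Hessian $O(\sigma)$. The Hessian of $\mathcal L$ is bounded for $\rho\le\rho_1$. On this ball, Lemma 2 gives
$$c(R^2+\rho^3)\le\Phi\le CR^{3/2},\qquad|\nabla\Phi|\le CR.\tag{18}$$
Let $F$ be either $\Phi$ or $\mathcal L$. If $W_t$ and $W_{t+1}$ lie in the ball, then $|Q_t|^2\le m$ gives
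$$F_{t+1}\le F_t-\eta_t\langle\nabla F,Q_t\rangle+C\eta_t^2.\tag{19}$$
For a decreasing barrier $b_t$, put $Y_t=F_t/b_t$. When $0<Y_t\le1$, inequality (19) gives $Y_{t+1}-Y_t\le\alpha_t\xi_t$, where
$$\alpha_t=\frac{\eta_t\tau R_t}{b_{t+1}},\qquad\xi_t=-\frac{\langle\nabla F,Q_t\rangle}{\tau R_t}+\frac{C\eta_t^2+b_t-b_{t+1}}{\eta_t\tau R_t}.\tag{20}$$
The first term of $\xi_t$ has a uniform sub-Gaussian tail, by (6), Lemma 3(1) and $|\nabla F|\le CR$.

**Step 2 (The potential).** Take $F=\Phi$ and $b_t=K^3/s_t^3$. Then $Y_0\le1/2$, because $\Phi_0\le Cs_0^{-4}$. Let $N$ be the first time that $Y_t>1$.

For large $s_\star$, every step has length at most $\rho_\star$. Induction and (18) then show that, for $t<N$,
$$|W_t-W_\star|\le CK/s_t\le\rho_\star,\qquad R_t\le CK^{3/2}s_t^{-3/2}.$$
Thus (13) and (19) apply at these times.

If $Y_t\le1/2$, then (19) gives $Y_{t+1}\le(1+1/s_t)^3(1/2+Cs_t^{-1/2})\le3/4$.

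If $1/2<Y_t\le1$, then (18) gives $R_t\ge cK^2/s_t^2$. Both $\eta_t^2$ and $b_t-b_{t+1}$ are at most $3\tau^2K^3/s_t^4$. So the second term of $\xi_t$ is at most $CK^{-1/2}$. For large $K$, (13) gives $\mathbb E_t\xi_t\le-c_0$. Also $\alpha_t\le C\tau^2s_t^{-1/2}$. For large $s_\star$, Lemma 7 yields
$$\mathbb P(N<\infty)\le\sum_t\exp(-c\sqrt{s_t}/\tau^2)\le\sum_ts_t^{-3/\tau^2}.$$

**Step 3 (The loss).** Keep the same $N$, and now take $F=\mathcal L$ and $b_t=(K'\log s_t)^2/s_t^4$. For large $s_\star$ we have $Y_0\le1/2$. The first condition of Lemma 7 follows from (19), since $\eta_t/\sqrt{b_t}\le K^{3/2}/(K'\log s_t)$.

If $t<N$ and $1/2<Y_t\le1$, then $R_t\asymp K'\log s_t/s_t^2$ and $\sigma_t^2\le CK^2/s_t^2$. Also $b_t-b_{t+1}\le4\tau^2b_t/s_t$. By (13) and (20),
$$\mathbb E_t\xi_t\le-c+\frac{CK^2}{K'\log s_t}+\frac{CK'\log s_t}{s_t},\qquad\alpha_t\le\frac{C\tau^2K^{3/2}}{K'\log s_t}.$$
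The two positive terms also bound the second term of $\xi_t$. Take $K'$ to be a large multiple of $K^{3/2}$, and then $s_\star$ so large that these terms sum to at most $c/2$. By Lemma 7, the probability that $\mathcal L_t>b_t$ for some finite $t\le N$ is at most $\sum_ts_t^{-3/\tau^2}$.

**Step 4 (Final rate).** Since $\tau\le1$,
$$\sum_ts_t^{-3/\tau^2}\le s_0^{-3/\tau^2}+\tau^{-2}\int_{s_0}^\infty s^{-3/\tau^2}\,ds\le2s_0^{-2/\tau^2}.$$
For $s_0\ge4$, the total failure probability is at most $4s_0^{-2p/B}\le s_0^{-p/B}$. Outside this event, both barriers hold forever. The bound on $\theta_t$ follows from (2) and Lemma 2(1). □

For a single teacher neuron, the draft's single-sample rule reaches the required neighborhood.

**Corollary 1** (From a small initialization)**.** *Let $r=1$, $B_0\le B\le p$ and $\delta\in(0,1)$. There are $h,\epsilon_0,s_0>0$, independent of $p$ and $B$, with the following property. From any $W_0$ with $|W_0|\le\epsilon_0$, run $T=\lfloor p/h^2\rfloor$ Muon steps with batch size $1$ and step size $h/\sqrt p$. Then reset the clock and follow Theorem 4 with batch size $B$. Its three bounds hold for all $t\ge 0$ with probability at least $1-\delta$.*

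*Proof.* Fix $s_0\ge\max\{s_\star,2/\delta\}$. It suffices to show that $|W_T-W_\star|\le s_0^{-2}$ with probability at least $1-\delta/2$.

With one sample, $Q=\operatorname{sign}(e)\,\hat g\,\hat x^\top$, where $g=\phi'(Wx)$ has positive entries. Put $\mu=\bar w-u_1$. Since $\phi$ is increasing, $\operatorname{sign}(e)=\operatorname{sign}(\mu^\top x)$ whenever $|\mu^\top x|>|Dx|$. Thus
$$\operatorname{sign}(e)\,\mu^\top\hat x\ge|\mu^\top\hat x|-2|D\hat x|.$$
The mean entry of $\hat g$ lies in $[1/m,1]$, and (1) gives $|P^\perp\hat g|\le C(1+|Wx|)|Dx|$. Also $\mathbb E|\mu^\top\hat x|\ge c|\mu|/\sqrt p$ and $\|D\hat x\|_2=\sigma/\sqrt p$. Expanding the squares, for $h\le1$,
$$\mathbb E_t|\mu_{t+1}|^2\le|\mu_t|^2-\frac hp\big(c|\mu_t|-4\sigma_t-h\big),\qquad\mathbb E_t\sigma_{t+1}^2\le\Big(1+\frac{C(1+|W_t|)^2h}p\Big)\sigma_t^2.$$
Let $N$ be the first time that $|\mu_t|>M$ or $\sigma_t>h$. Optional stopping gives
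$$\mathbb P(N\le T)\le\frac{|\mu_0|^2+5}{M^2}+\frac{\epsilon_0^2\,e^{C_M/h}}{h^2},$$
where $C_M$ may also depend on $M$. Before time $N$ we have $|\mu_t|\ge|\mu_t|^2/M$, so the first recursion gives
$$\mathbb E[|\mu_T|^2;\,T<N]\le e^{-c/(Mh)}|\mu_0|^2+CMh.$$
Finally, $|W_T-W_\star|^2=m|\mu_T|^2+\sigma_T^2$ and $|\mu_0|\le C$. Choose $M$ large, then $h$ small, then $\epsilon_0$ small, and apply Markov's inequality. □

**Remark 1.** Theorem 2 applies from the same small initialization whenever its rows are not all equal and $B\le(1-\beta)p/4$. For $r=1$, the separation therefore needs no warm start.

## References

Anonymous. Separation in feature alignment between Muon and SGD. Working draft.

Guillaume Braun, Han Bao, Wei Huang, and Masaaki Imaizumi. Spectral gradient descent mitigates anisotropy-driven misalignment: A case study in phase retrieval, 2026. arXiv:2601.22652.

Xiaoran Chen, Binghui Li, Liwei Wang, and Pinyan Lu. When and how does Muon precondition? The role of structured gradient noise, 2026. arXiv:2610.31728.

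Damek Davis, Dmitriy Drusvyatskiy, and Liwei Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, 2024. arXiv:2409.19791.

Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

Nathan Halko, Per-Gunnar Martinsson, and Joel A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

Keller Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024. Blog post.

Juno Kim, Eshaan Nichani, Denny Wu, Alberto Bietti, and Jason D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory, 2026. arXiv:2603.26554.

Jianhao Ma, Yu Huang, Yuejie Chi, and Yuxin Chen. Preconditioning benefits of spectral orthogonalization in Muon, 2026. arXiv:2601.13474.

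Elliot Paquette, Noah Marshall, Lucas Benigni, Guangyuan Wang, Atish Agarwala, and Courtney Paquette. Phases of Muon: When Muon eclipses SignSGD, 2026. arXiv:2605.09552.

Frederieke Richert, Roman Worschech, and Bernd Rosenow. Soft mode in the dynamics of over-realizable on-line learning for soft committee machines, 2021. arXiv:2104.14546.

Hongyi Tao, Dingzhi Yu, Difan Zou, and Lijun Zhang. When and why Muon wins: A complexity-theoretic separation from SGD, 2026. arXiv:2611.41906.

Weihang Xu and Simon S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. In *Conference on Learning Theory*, 2023. arXiv:2302.10034.
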